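\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bs}{\boldsymbol}

\title{Energy-Optimal Control of an Elastic Rod\\ by Means of Mean Interface Strains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniform elastic rod is driven by two end loads and by a normal force that is constant in space on each of $N\ge2$ equal segments. The inputs are square integrable and not bounded in amplitude. The rod is to be moved between two states of finite energy in a fixed time, with the least mean mechanical energy. Kostin and Gavrikov found the critical time and the exact optimal control by elimination in a linear system on a time-space mesh. We give a short proof of both results that needs no mesh. The main unknowns are the means of the two one-sided strains at the interfaces. The initial state fixes them during the first passage of a wave over a segment, the terminal state fixes them during the last one, and they are free in between. Hence all transfers are possible exactly when the horizon is at least two passage times. For every such horizon the optimal motion is unique, and its mean strains solve a discrete Laplace equation. This gives the optimal control in closed form.
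\end{abstract}

\section{Introduction}

Waves cross an elastic rod at a finite speed, so finitely many inputs cannot steer it between arbitrary states in an arbitrarily short time. Actuators placed along the rod reduce the time needed. When their force is piecewise constant in space, the rod behaves as a chain of strings loaded at the joints, a type of system studied in~\cite{Ho}.

Kostin and Gavrikov~\cite{KG22} considered a uniform rod with $N\ge2$ equal actuated segments and loads at both ends. Let $\lambda$ be the time in which a wave crosses one segment. Their main result concerns the horizons $T=M\lambda$, $M\in\mathbb N$, and has two parts. First, any state can be transferred to any other if and only if $M\ge2$. Second, minimization of the mean energy reduces to a one-dimensional variational problem with constant coefficients, which is solved exactly. The proof sets up $2MN+4N$ equations on the edges of a mesh and resolves them by a scheme that depends on the parity of $N$. Conditions at the mesh vertices are then added, and a boundary value problem for $MN+M-2N$ functions remains to be solved. The same authors treated the other horizons in~\cite{KG23} by means of a second, finer mesh. These are the only proofs known to us.

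In the present proof, continuity of the rod at an interface is written so that one side contains only outgoing waves and the other only incoming ones. The common value of the two sides is taken as the unknown. Controllability can then be read off (Theorem~\ref{th:1}), and optimality follows by completing a square (Theorem~\ref{th:2}). One argument covers all $N\ge2$ and all real horizons. A single scalar equation replaces the vertex conditions, and a formula replaces the boundary value problem.

Several ingredients are borrowed. The traveling waves on each segment, the splitting of the energy among them, and the obstruction for short horizons come from~\cite{KG22,KG23}. We prove what we use of them. Describing all motions by a free output and its time shifts is the idea of flatness, applied to strings in~\cite{MRFR}. Quadratic control problems for waves were reduced to problems in discrete time in~\cite{GTZ} for one string and in~\cite{HJZ} for networks. The discrete sine transform of the last step is standard, and we recall a similar grouping of modes in Fourier studies of actuated rods by Gavrikov and Kostin. Our contribution is the choice of unknown, together with the difference equation and the formula to which it leads.

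\section{Statement of the Problem}\label{sec:2}

\subsection{Rod Model and Control Inputs}

We take the length of a segment as the unit of length and $\lambda$ as the unit of time, and normalize the density and the stiffness to one. This multiplies the energy by a positive constant. The horizon $M\lambda$ of~\cite{KG22} becomes $T=M$. Put
\[
\Omega=(0,T)\times(0,N),\qquad \Omega_k=(0,T)\times(k-1,k),\quad k=1,\dots,N.
\]
Throughout, $N\ge2$, and equalities between $L^2$ functions hold almost everywhere.

The inputs are the forces $f_1,\dots,f_N$ on the segments and the loads $f_0$, $f_{N+1}$ at the ends. Adding the same function to all of them does not affect the displacements, so they are normalized as in~\cite{KG22}:
\begin{equation}\label{eq:inputs}
f_k\in L^2(0,T),\qquad \sum_{k=0}^{N+1}f_k=0,\qquad u_k(t):=\int_0^tf_k(\tau)\dd\tau .
\end{equation}
The motion is described by the displacement $v\in H^1(\Omega)$ and the dynamic potential $r\in H^1(\Omega)$. The derivatives $r_x$ and $r_t$ are the momentum density and the total normal force, and
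\begin{equation}\label{eq:pde}
r_x=v_t,\qquad r_t=v_x+f_k\qquad\text{in }\Omega_k .
\end{equation}
In~\cite{KG22}, these equations are expressed by the vanishing of the integral of their squared residuals. Continuity of $v$ and $r$ across the interfaces $x=1,\dots,N-1$ is part of their membership in $H^1(\Omega)$.

\subsection{Optimal Control Problem}

The data are the initial and terminal displacements $v_0,v_1\in H^1(0,N)$ and momentum densities $p_0,p_1\in L^2(0,N)$. With $r_i(x)=\int_0^xp_i$, we require
\begin{gather}
v(0,\cdot)=v_0,\quad r(0,\cdot)=r_0,\qquad v(T,\cdot)=v_1,\quad r(T,\cdot)=r_1+c_1,\label{eq:time}\\
r(t,0)=r_0(0)+u_0(t),\qquad r(t,N)=r_0(N)+u_{N+1}(t),\label{eq:bc}
\end{gather}
where the constant $c_1$ is free. A collection $(v,r,f_0,\dots,f_{N+1})$ satisfying \eqref{eq:inputs}--\eqref{eq:bc} is called an \emph{admissible process}. The problem is to decide for which $T$ such processes exist for all data, and to minimize over them the mean energy
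\begin{equation}\label{eq:cost}
E=\frac1{2T}\int_\Omega\big(v_t^2+v_x^2\big)\dd\Omega .
\end{equation}
By \eqref{eq:pde}, this is the cost functional of~\cite{KG22}.

\section{Description of Admissible Motions}\label{sec:3}

\subsection{Traveling Waves}

On $\Omega_k$ we look for the velocity and the strain in the form
\begin{equation}\label{eq:waves}
\begin{aligned}
v_t&=\alpha_k(t+x-k)+\beta_k(t-x+k-1),\\
v_x&=\alpha_k(t+x-k)-\beta_k(t-x+k-1).
\end{aligned}
\end{equation}
The argument $s\in(-1,T)$ of either wave is the instant at which its characteristic enters the segment. The characteristic stays in $\Omega_k$ for the time $\omega(s)$, equal to the length of $(s,s+1)\cap(0,T)$. Thus, for integrable $\varphi$,
\begin{equation}\label{eq:weight}
\int_{\Omega_k}\varphi(t+x-k)\dd\Omega=\int_{\Omega_k}\varphi(t-x+k-1)\dd\Omega=\int_{-1}^T\omega\varphi\dd s .
\end{equation}
The data enter through $a_i=(p_i+v_i')/2$ and $b_i=(p_i-v_i')/2$, $i=0,1$.

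\begin{lemma}\label{lem:1}
For any $T>0$, relations \eqref{eq:waves} put the admissible processes in one-to-one correspondence with the pairs $\bs\alpha,\bs\beta\in L^2((-1,T);\R^N)$ such that
\begin{gather}
\alpha_k(iT+s)=a_i(k+s),\quad \beta_k(iT+s)=b_i(k-1-s),\qquad -1<s<0,\label{eq:ends}\\
\alpha_j(t)-\beta_{j+1}(t)=\alpha_{j+1}(t-1)-\beta_j(t-1),\qquad 0<t<T,\label{eq:joint}\\
\sum_{k=1}^N\int_{-1}^T\omega\,(\alpha_k+\beta_k)\dd s=\int_0^N(v_1-v_0)\dd x,\label{eq:mean}
\end{gather}
where $i=0,1$, $1\le k\le N$, and $1\le j\le N-1$. The inputs are determined by their zero sum and by
\begin{equation}\label{eq:force}
f_{j+1}(t)-f_j(t)=\alpha_j(t)+\beta_{j+1}(t)-\alpha_{j+1}(t-1)-\beta_j(t-1),\qquad 0\le j\le N,
\end{equation}
where waves with the index $0$ or $N+1$ are zero.
\end{lemma}

\begin{proof}
Take an admissible process. By \eqref{eq:pde}, the operator $\partial_t\mp\partial_x$ annihilates $v\pm(r-u_k)$ in the rectangle $\Omega_k$. Therefore
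\begin{equation}\label{eq:dal}
\begin{aligned}
v&=w_k^+(t+x-k)+w_k^-(t-x+k-1),\\
r&=w_k^+(t+x-k)-w_k^-(t-x+k-1)+u_k(t)
\end{aligned}
\end{equation}
with $w_k^\pm\in H^1_{\rm loc}(-1,T)$. Conditions \eqref{eq:time} express $w_k^\pm$ on $(-1,0)$ and $(T-1,T)$ through the $H^1$ functions $v_i\pm r_i$. Hence $w_k^\pm\in H^1(-1,T)$, and $\alpha_k=(w_k^+)'$, $\beta_k=(w_k^-)'$ satisfy \eqref{eq:waves} and \eqref{eq:ends}. Differentiating in $t$ the equality of the two traces of $v$ at $x=j$ gives \eqref{eq:joint}. The same operation on the traces of $r$ and on \eqref{eq:bc} gives \eqref{eq:force}. Integrating $v_t$ over $\Omega$ gives \eqref{eq:mean}. The pair $\bs\alpha,\bs\beta$ determines the inputs, $v_t$, and $r_t$, and so the whole process.

Conversely, let \eqref{eq:ends}--\eqref{eq:mean} hold. Define the inputs by \eqref{eq:inputs} and \eqref{eq:force}. By \eqref{eq:ends} with $i=0$, the primitives $w_k^\pm$ of $\alpha_k,\beta_k$ can be chosen so that the functions \eqref{eq:dal} equal $v_0,r_0$ at $t=0$. These functions satisfy \eqref{eq:pde}. Their jumps at the interfaces and the residuals in \eqref{eq:bc} vanish at $t=0$, and have zero time derivatives by \eqref{eq:joint} and \eqref{eq:force}. So $v,r\in H^1(\Omega)$ and \eqref{eq:bc} holds. By \eqref{eq:ends} with $i=1$, the differences $v(T,\cdot)-v_1$ and $r(T,\cdot)-r_1$ are constant on $(0,N)$. The first constant is zero by \eqref{eq:mean}, and the second is $c_1$.
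\end{proof}

\subsection{Mean Strains and the Critical Time}

Denote the common value of the two sides of \eqref{eq:joint} by $y_j(t)$:
\begin{equation}\label{eq:y}
y_j(t)=\alpha_j(t)-\beta_{j+1}(t),\qquad y_j(t)=\alpha_{j+1}(t-1)-\beta_j(t-1),\qquad 0<t<T.
\end{equation}
Adding the two expressions shows that $y_j=\frac12\big(v_x(t,j-0)+v_x(t,j+0)\big)$ is the mean strain at the $j$th interface. We write $\bs y=(y_1,\dots,y_{N-1})$.

The waves are prescribed by \eqref{eq:ends} in the second equation of \eqref{eq:y} when $t<1$, and in the first when $t>T-1$. These parts of \eqref{eq:y} read
\begin{equation}\label{eq:yends}
\begin{aligned}
y_j(t)&=a_0(j+t)-b_0(j-t)&&\text{if } t<1,\\
y_j(t)&=a_1(j-T+t)-b_1(j+T-t)&&\text{if } t>T-1 .
\end{aligned}
\end{equation}
What remains of \eqref{eq:y} is the first equation at $t=s$ and the second at $t=s+1$, for $0<s<T-1$. Their difference and their sum are
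\begin{equation}\label{eq:DS}
D(\bs\alpha+\bs\beta)(s)=\bs y(s+1)-\bs y(s),\qquad S(\bs\alpha-\bs\beta)(s)=\bs y(s+1)+\bs y(s),
\end{equation}
where $D,S:\R^N\to\R^{N-1}$ act by $(D\bs z)_j=z_{j+1}-z_j$ and $(S\bs z)_j=z_{j+1}+z_j$.

The kernels of $D$ and $S$ are spanned by $\bs 1=(1,\dots,1)$ and $\bs\varepsilon=(1,-1,1,\dots)$ respectively, so both maps are onto. Let $A$ be the square matrix of order $N-1$ with $A_{ij}=1$ if $|i-j|=1$ and $A_{ij}=0$ otherwise. Then $DD^{\rm T}=2I-A$ and $SS^{\rm T}=2I+A$ are positive definite. With $G_\pm=(2I\pm A)^{-1}$, the general solution of \eqref{eq:DS} is
\begin{equation}\label{eq:sol}
\begin{aligned}
(\bs\alpha+\bs\beta)(s)&=D^{\rm T}G_-\big(\bs y(s+1)-\bs y(s)\big)+\mu(s)\bs 1,\\
(\bs\alpha-\bs\beta)(s)&=S^{\rm T}G_+\big(\bs y(s+1)+\bs y(s)\big)+\nu(s)\bs\varepsilon,
\end{aligned}
\qquad 0<s<T-1,
\end{equation}
where $\mu$ and $\nu$ are arbitrary scalar functions. In each line, the two terms on the right are orthogonal.

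In particular, $\sum_k(\alpha_k+\beta_k)=N\mu$ on $(0,T-1)$, where $\omega=1$. Let $T\ge2$, and let $\xi$ be the fractional part of $x$. Since $\omega(s)=1+s$ and $\omega(T+s)=-s$ for $-1<s<0$, substitution of \eqref{eq:ends} turns \eqref{eq:mean} into
\begin{equation}\label{eq:C}
N\int_0^{T-1}\mu\dd s=C,\qquad C:=\int_0^N\big[v_1-v_0-\xi(a_0+b_1)-(1-\xi)(b_0+a_1)\big]\dd x .
\end{equation}

\begin{theorem}\label{th:1}
Let $N\ge2$ and $T>0$. An admissible process exists for all $v_0,v_1\in H^1(0,N)$ and $p_0,p_1\in L^2(0,N)$ if and only if $T\ge2$. For such $T$, formulas \eqref{eq:ends} and \eqref{eq:sol} put the admissible processes in one-to-one correspondence with the triples
\[
\bs y\in L^2((0,T);\R^{N-1}),\qquad \mu,\nu\in L^2(0,T-1)
\]
that satisfy \eqref{eq:yends} and \eqref{eq:C}.
\end{theorem}

\begin{proof}
If $T<2$, both lines of \eqref{eq:yends} apply on the nonempty interval $\max(0,T-1)<t<\min(1,T)$. For $v_0=p_0=p_1=0$ and $v_1(x)=x$, the first line gives $y_j=0$ and the second gives $y_j=1$. So this transfer is impossible.

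Let $T\ge2$. We have just shown that, given \eqref{eq:ends}, equations \eqref{eq:y} are equivalent to \eqref{eq:yends} and \eqref{eq:sol}, and that \eqref{eq:mean} is then equivalent to \eqref{eq:C}. The waves determine $\bs y,\mu,\nu$ uniquely, so Lemma~\ref{lem:1} yields the correspondence. Triples exist because the intervals $(0,1)$ and $(T-1,T)$ in \eqref{eq:yends} are disjoint and \eqref{eq:C} is met by a constant $\mu$.
\end{proof}

For a rod of length $2L$, linear density $\rho$, and stiffness $\kappa$, the critical time is thus $2\lambda=(4L/N)\sqrt{\rho/\kappa}$.

\section{Optimal Control Design}\label{sec:4}

\subsection{Mean Energy in the Free Variables}

From now on, $T\ge2$. By \eqref{eq:waves} and \eqref{eq:weight},
\[
TE=\int_{-1}^T\omega\,\big(|\bs\alpha|^2+|\bs\beta|^2\big)\dd s .
\]
The intervals $(-1,0)$ and $(T-1,T)$ contribute the known constant
\[
W=\int_0^N\big[\xi(a_0^2+b_1^2)+(1-\xi)(b_0^2+a_1^2)\big]\dd x .
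\]
On $(0,T-1)$ the integrand is $\frac12|\bs\alpha+\bs\beta|^2+\frac12|\bs\alpha-\bs\beta|^2$. Introduce the norms $|\bs z|_\pm^2=\bs z\cdot G_\pm\bs z$, so that $|D^{\rm T}G_-\bs z|=|\bs z|_-$ and $|S^{\rm T}G_+\bs z|=|\bs z|_+$. The orthogonality in \eqref{eq:sol} gives
\begin{equation}\label{eq:split}
\begin{gathered}
TE=W+\frac N2\int_0^{T-1}(\mu^2+\nu^2)\dd s+\Phi[\bs y],\\
\Phi[\bs y]:=\frac12\int_0^{T-1}\Big(|\bs y(s+1)-\bs y(s)|_-^2+|\bs y(s+1)+\bs y(s)|_+^2\Big)\dd s .
\end{gathered}
\end{equation}
By Theorem~\ref{th:1}, the control problem is equivalent to the one-dimensional problem of minimizing \eqref{eq:split} subject to \eqref{eq:yends} and \eqref{eq:C}. In it, $\bs y$, $\mu$, and $\nu$ are not coupled.

\subsection{Solution of the One-dimensional Problem}

The matrix $A$ has the orthonormal eigenvectors $\bs e_l=\sqrt{2/N}\,(\sin j\theta_l)_{j=1}^{N-1}$ with the eigenvalues $2\cos\theta_l$, where $\theta_l=\pi l/N$ and $l=1,\dots,N-1$. Put
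\[
\hat y_l=\bs y\cdot\bs e_l,\qquad q_l=\frac{\cos\theta_l}{1+\sin\theta_l}\in(-1,1).
\]

\begin{theorem}\label{th:2}
Let $N\ge2$, $T\ge2$, $v_0,v_1\in H^1(0,N)$, and $p_0,p_1\in L^2(0,N)$. Exactly one admissible process minimizes $E$. It is characterized by \eqref{eq:yends} together with
\begin{gather}
\mu=\frac{C}{N(T-1)},\qquad \nu=0,\label{eq:munu}\\
4\bs y(t)=A\big(\bs y(t-1)+\bs y(t+1)\big),\qquad 1<t<T-1 .\label{eq:laplace}
\end{gather}
Explicitly, with $m=\lfloor t\rfloor$, $n=\lfloor T-t\rfloor$, and $0^0=1$,
\begin{equation}\label{eq:formula}
\bs y(t)=\sum_{l=1}^{N-1}\frac{q_l^m(1-q_l^{2n})\,\hat y_l(t-m)+q_l^n(1-q_l^{2m})\,\hat y_l(t+n)}{1-q_l^{2(m+n)}}\;\bs e_l ,
\end{equation}
where the values at $t-m\in(0,1)$ and $t+n\in(T-1,T)$ are given by \eqref{eq:yends}. The optimal waves are given by \eqref{eq:ends} and \eqref{eq:sol}, the inputs by \eqref{eq:inputs} and \eqref{eq:force}, and the fields by \eqref{eq:dal}.
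\end{theorem}

With $y_0=y_N=0$, equation \eqref{eq:laplace} says that $y_j(t)$ is the average of the four values $y_{j\pm1}(t\pm1)$. It is the discrete Laplace equation on the lattice of characteristics.

\begin{proof}
By the Cauchy--Schwarz inequality, \eqref{eq:munu} is the only minimizer of $\int(\mu^2+\nu^2)\dd s$ subject to \eqref{eq:C}. It remains to minimize $\Phi$ subject to \eqref{eq:yends}.

We first check that \eqref{eq:formula} solves \eqref{eq:yends} and \eqref{eq:laplace}. Since $m+n>T-2\ge0$, the denominators are positive. The coefficients take finitely many values, so the formula defines an $L^2$ function. If $m=0$ or $n=0$, it returns the values \eqref{eq:yends}. Let $m,n\ge1$. Replacing $t$ by $t\pm1$ changes $(m,n)$ to $(m\pm1,n\mp1)$ and preserves $t-m$, $t+n$, and $m+n$. The $l$th coefficient in \eqref{eq:formula} is a linear combination of $q_l^m$ and $q_l^n$ whose weights depend only on these three preserved quantities. The identity $2q_l=(1+q_l^2)\cos\theta_l$ therefore gives
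\[
2\hat y_l(t)=\cos\theta_l\,\big(\hat y_l(t-1)+\hat y_l(t+1)\big),
\]
which is \eqref{eq:laplace} in the basis $\bs e_l$.

Now let $\bs y$ be any $L^2$ solution of \eqref{eq:yends} and \eqref{eq:laplace}. Every competitor has the form $\bs y+\bs\eta$ with $\bs\eta=0$ outside $(1,T-1)$. Put $\bs h(t)=\bs y(t-1)+\bs y(t+1)$. Expanding the squares and shifting the variable in the terms with $\bs\eta(s+1)$, we obtain
\[
\Phi[\bs y+\bs\eta]=\Phi[\bs y]+\Phi[\bs\eta]+\int_1^{T-1}\bs\eta\cdot\big[G_-(2\bs y-\bs h)+G_+(2\bs y+\bs h)\big]\dd t .
\]
Since $G_-$ and $G_+$ commute, the bracket equals
\[
G_-G_+\big[(2I+A)(2\bs y-\bs h)+(2I-A)(2\bs y+\bs h)\big]=2G_-G_+(4\bs y-A\bs h)=0 .
\]
Finally, $\Phi[\bs\eta]\ge0$, and equality forces $\bs\eta(s+1)\pm\bs\eta(s)=0$ on $(0,T-1)$ for both signs, that is, $\bs\eta=0$. Thus $\bs y$ is the only minimizer.
\end{proof}

The Euler--Lagrange form of the result in~\cite{KG22} follows at once. For an integer $T=M$ and $0\le z\le1$, let $\bs Y_m(z)$, $U_m(z)$, $V_m(z)$ be the integrals of $\bs y$, $\mu$, $\nu$ over $(m,m+z)$. The functions $\bs Y_0$ and $\bs Y_{M-1}$ are known. This leaves
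\[
(M-2)(N-1)+2(M-1)=MN+M-2N
\]
free scalar functions, the number found in~\cite{KG22}. They vanish at $z=0$ and satisfy $N\sum_mU_m(1)=C$. By \eqref{eq:split}, $TE-W$ is the integral over $(0,1)$ of a quadratic form in $\bs Y_m',U_m',V_m'$ with constant coefficients. By the computation above, its Euler--Lagrange system is
\[
\big(4\bs Y_m-A\bs Y_{m-1}-A\bs Y_{m+1}\big)''=0\quad(1\le m\le M-2),\qquad U_m''=V_m''=0\quad(0\le m\le M-2).
\]
Relations \eqref{eq:munu} and \eqref{eq:laplace} are its first integrals, with the constants already determined. Each optimal control integral $u_k(m+z)$ is an affine function of $z$ plus a linear combination, with constant coefficients, of the values of $v_0,r_0,v_1,r_1$ at the points $j\pm z\in[0,N]$, $j\in\mathbb Z$.

\subsection{Example}

In our units, the test data of~\cite{KG22} are
\[
v_0(x)=\cos(6x/N-3),\qquad p_0=-v_0',\qquad v_1=p_1=0 .
\]
Here $a_0=a_1=b_1=0$ and $b_0=-v_0'$. Hence $y_j(z)=v_0'(j-z)$ for $0<z<1$, and $\bs y=0$ on $(T-1,T)$. Integration by parts in \eqref{eq:C} gives $C=-\sum_{k=0}^{N-1}v_0(k)$.

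The case $N=M=4$ computed in~\cite{KG22} can now be solved by hand. Since $A^3=2A$, the solution of \eqref{eq:munu} and \eqref{eq:laplace} is
\[
\bs y(1+z)=\tfrac27A\bs y(z),\qquad \bs y(2+z)=\tfrac1{14}A^2\bs y(z),\qquad \mu=-\tfrac1{12}\big(1+2\cos\tfrac32+\cos3\big),\qquad \nu=0.
\]

For $N=2$ we have $A=0$, so the optimal mean strain vanishes for $t>1$, and
\[
\min TE=W+\frac12\int_0^1(v_0')^2\dd x+\frac{(1+\cos3)^2}{4(T-1)},\qquad T\ge2 .
\]
This value is reported in~\cite{KG22} to be independent of the horizon. The formula confirms the observation up to the last term, which is below $3\cdot10^{-5}$ because $\cos3$ is close to $-1$.

\section{Conclusions}

For a uniform rod with $N\ge2$ equal actuated segments and two end loads, all transfers between states of finite energy are possible exactly when $T\ge2\lambda$. This is the condition under which the two time intervals where the data prescribe the mean interface strains do not overlap. These strains and two scalar functions then describe all admissible motions, and the mean energy separates in these variables. Its unique minimizer is given by \eqref{eq:munu} and \eqref{eq:formula}. The argument uses the equality of the passage times and the absence of bounds on the inputs. Unequal segments and constrained inputs are not covered.

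\end{document}
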